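\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\TV}{TV}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\point}[1]{\begin{center}\medskip\parbox{0.9\textwidth}{\bf #1}\medskip\end{center}}

\begin{document}

\title{On How Many Examples Must Agree in Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee and Zielinski proposed that gradient descent overfits along directions that few examples support, so that a median or a winsorized mean should generalize better than the average gradient. We determine how far this is true.

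Round each of $k\ge3$ micro-batch gradients stochastically to a fixed grid, and combine them by a rule that moves a parameter only when at least $r$ of them ask for a move. Suppose there are $m$ training examples and the gradients have bounded Euclidean norm. Then the number of epochs before a constant generalization gap can appear is of order $1$ for $r=1$ (the average), $\sqrt m$ for $r=2$ (the median of three), and $m$ for $r\ge3$ (the median of five). The guarantees hold for any number of parameters. They need no convexity or smoothness, and no noise beyond that of sampling and rounding. Smooth losses attain all three rates. Without rounding, every winsorized mean can overfit in $O(\log m)$ epochs.

The proofs measure the coherence of updates instead of gradients. An update that $n$ examples could have produced counts as $1/n$ of a memorized example, and these costs add up over training with no exponential factor.
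\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A network that generalizes on real labels can usually fit random labels too \citep{Zhang17}. The theory of Coherent Gradients \citep{C20,ZKC20,CZ22} attributes the difference to agreement between examples. Directions shared by many per-example gradients are held to generalize, and directions due to few examples are held to cause memorization. The main causal evidence is an intervention: in experiments, memorization falls sharply when the average gradient is replaced by a winsorized mean, or by the median of three micro-batch gradients ({\sf M3}).

The generalization theorem of \citet{CZ22} does not cover this intervention. It also inherits from \citet{HRS16} a factor $\prod_t(1+\eta_t\beta)$, where $\eta_t$ is the step size and $\beta$ the smoothness constant. With a constant step size, and coherence bounded away from $1$, it becomes vacuous after $O(\log m)$ steps on $m$ examples. This leaves the following question.

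\point{Does suppressing weak gradient directions prevent overfitting, whatever the model, and for how long?}

We split it in two.
\begin{enumerate}
\item[{\bf Q1.}] How many examples must agree on a move, and how much training does their agreement make safe?
\item[{\bf Q2.}] What form of coherence controls stability when the loss is arbitrary?
\end{enumerate}
Our answers are as follows.
\begin{enumerate}
\item[{\bf A1.}] {\bf Once gradients are rounded, the order of the safe training time depends only on the \emph{quorum} of the rule, which is the least number of votes that can move a parameter.} There are exactly three regimes (Theorems~\ref{thm:quorum} and~\ref{thm:sharp}):
\begin{center}\medskip
\begin{tabular}{c|l|c}
quorum & examples of rules & safe epochs\\ \hline
$1$ & average & $\Theta(1)$\\
$2$ & {\sf M3}; clipping one value at each end & $\Theta(\sqrt m)$\\
$\ge3$ & median of five; clipping two or more & $\Theta(m)$
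\end{tabular}\medskip
\end{center}
These are worst cases over all losses, distributions and dimensions, at a fixed batch size and precision. Rounding is essential (Theorem~\ref{thm:exact}).
\item[{\bf A2.}] {\bf Stability is controlled by how evenly the examples support the updates that are actually made.} This holds for every mini-batch algorithm, and gives a bound that depends only on the training run (Theorems~\ref{thm:stab} and~\ref{thm:gen}).
\end{enumerate}

Chatterjee and Zielinski predicted that discrete systems based on voting among examples can generalize, and they asked for a ``stability accountant.'' {\bf A1} proves a strong form of the prediction, and {\bf A2} supplies an accountant, though not always an efficient one. Our results do not explain why ordinary floating-point SGD generalizes.

\section{The Argument, Informally}

The usual stability argument follows the distance between two runs that differ in one example. Without convexity, this distance can grow exponentially. We ask instead what an observer learns by watching the updates.

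An update tells the observer something about which examples were in the batch. If only one example could have produced it, that example is exposed. If a thousand could have, the evidence is divided among them. The evidence about a given example is a martingale over training, so what matters is the sum of its squared increments. Whatever the dynamics later do to an update, they cannot add to the evidence it carried.

Now consider a rule with a quorum. Given the other voters, one voter can affect only the coordinates on which the quorum is nearly met already. Call these coordinates \emph{contested}. For the average, every coordinate is contested. For a quorum of three, a contested coordinate needs nonzero votes from two other voters. A gradient entry of $a$ grid units is rounded to a nonzero value with probability at most $|a|$. So two voters with gradients $a$ and $a'$ overlap in at most $\sum_j|a_j||a'_j|\le\|a\|\,\|a'\|$ coordinates on average.

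\point{With a quorum of three, one example can influence only a bounded number of coordinates per step on average, however many parameters the model has.}

A quorum of two is a borderline case, as the next section illustrates.

\section{Three Illustrative Examples}

In this section there are three voters, each holding one example, and the grid is $\mathbb Z$.

\begin{example}[Private coordinates]
Let example $i$ have gradient $e_0+e_i$, as in the ``real'' toy dataset of \citet{CZ22}. The average of a batch names its three members. The median is always $e_0$, which follows the shared signal and says nothing about the batch. \qed
\end{example}

\begin{example}[Dense gradients]
Let the gradients be independent and uniform in $\{\pm d^{-1/2}\}^d$. The exact median of three of them has inner product about $1/2$ with each, and about $0$ with any other gradient. For large $d$ it names the batch just as the average does. After stochastic rounding, each vote is nonzero with probability $d^{-1/2}$, and the median has only $O(1)$ nonzero entries on average. \qed
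\end{example}

\begin{example}[A leak in {\sf M3}]\label{ex:leak}
Take $M$ left and $M$ right coordinates. Some gradients equal $M^{-1/2}$ on the left and $0$ on the right, and some do the opposite. The remaining ones are sparse: they equal $(e_j+e_l)/\sqrt2$, with $j$ on the left and $l$ on the right.

Suppose the median is positive on a left coordinate $j$ and on a right coordinate $l$. This takes four votes from three voters, so one voter cast both, and that voter holds the sparse example $(j,l)$. Such a step has probability of order $1/M$. When $M\approx\sqrt m$ there are enough pairs to tell the examples apart. So an example is named about once in $\sqrt m$ steps, and most sparse examples are named within $O(\sqrt m)$ epochs. \qed
\end{example}

\section{A Metric for the Coherence of an Update}\label{sec:metric}

Let $S=(z_1,\dots,z_m)$ be drawn i.i.d.\ from a distribution $\D$ on a finite set $Z$. The size of $Z$ plays no role. A \emph{mini-batch algorithm} with batch size $B\le m/4$ does the following at step $t$.
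\begin{enumerate}
\item It draws an ordered batch $I_t$ of $B$ distinct indices uniformly from $[m]$, independently of the past.
\item It produces an \emph{update} $y_t$ in a countable set. The law of $y_t$ depends only on $y_1,\dots,y_{t-1}$ and on the examples $(z_i)_{i\in I_t}$.
\end{enumerate}
The model $w_T$ is any function of $y_1,\dots,y_T$. This allows momentum, weight decay and adaptive step sizes. A random initialization is handled by conditioning on it. We write $N=TB/m$ for the number of epochs.

For a loss $\ell(w,z)\in[0,1]$, put
\[
R(w)=\E_{z\sim\D}\,\ell(w,z),\qquad \hat R(w)=\frac1m\sum_{i}\ell(w,z_i),\qquad \gap=\E\,[R(w_T)-\hat R(w_T)].
\]
This need not be the loss used for training. For instance, it may be the classification error.

Fix $S$ and the earlier updates. The \emph{support} $p_{t,i}$ that example $i$ gives to the observed update $y_t$ is the probability of that update given $i\in I_t$. We apply the coherence metric of \citet{CZ22} to these $m$ numbers:
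\begin{equation}\label{eq:alpha}
\boxed{\quad\alpha_t\equiv\frac{\big(\frac1m\sum_i p_{t,i}\big)^2}{\frac1m\sum_i p_{t,i}^2},\qquad
c_t\equiv\frac{B^2}{m}\Big(\frac1{\alpha_t}-1\Big),\qquad C_T\equiv\sum_{t=1}^T c_t.\quad}
\end{equation}
We call $c_t$ the \emph{cost} of the update. The average of the $p_{t,i}$ is the probability of $y_t$, so Bayes' rule gives
\begin{equation}\label{eq:u}
c_t=\sum_{i=1}^m u_{t,i}^2,\qquad\text{where}\quad u_{t,i}\equiv\PP(i\in I_t\mid S,y_1,\dots,y_t)-\frac Bm .
\end{equation}
In particular $0\le c_t\le B$. Example $i$ bears the share $Q_i\equiv\sum_{t\le T}u_{t,i}^2$ of the total cost.

\begin{example}[Fractions of an example]
An update that ignores the batch costs $0$. An update that names the batch costs $B(1-B/m)$. If $B=1$ and exactly $n$ examples support the update, all equally, then $m\alpha_t=n$ and $c_t=1/n-1/m$. \qed
\end{example}

\section{Bounding the Generalization Gap with Update Coherence}

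Let $P_S$ be the law of $(y_1,\dots,y_T)$ given $S$. For $H\subset[m]$, let $P_{S\setminus H}$ be its law when batches are drawn from $[m]\setminus H$. The total variation distance between the two is the best possible advantage in detecting, from the whole run, whether $H$ was used. For one example, this advantage is small exactly when that example's share of the cost is small.

\begin{theorem}[Stability Theorem]\label{thm:stab}
For every mini-batch algorithm, every $S$ and every $i$, with expectations taken under $P_S$,
\[
\tfrac1{38}\,\E\min(1,Q_i)\ \le\ \TV(P_S,P_{S\setminus\{i\}})\ \le\ 3.5\sqrt{\E\min(1,Q_i)} .
\]
\end{theorem}

\begin{theorem}[Generalization Theorem]\label{thm:gen}
For every mini-batch algorithm, every $\D$ and every loss with values in $[0,1]$:
\begin{enumerate}
\item[(a)] $|\gap|\le 7\sqrt{\E\, C_T/m}$.
\item[(b)] For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
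\[
\Big(\sqrt{R(w_T)}-\sqrt{\hat R(w_T)}\Big)^2\le 640\,\log\frac{6mT}{\delta}\cdot\frac{C_T+B+B\sqrt N}{m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:gen}.
\end{proof}

The right side of (b) is determined by the training set and the run. When the training loss is zero, it bounds the test loss by about $C_T/m$, as if the model had been compressed to $C_T$ examples. The proof shows that a random set of about $m/C_T$ examples could have been withheld without making the observed run much less likely. That set can then serve as a test set, although it was used in training.

\section{From Coherence to Voting: How Large a Quorum?}\label{sec:quorum}

Let $g(w,z)\in\mathbb R^d$ be the per-example gradient. Fix a grid spacing $\rho>0$ and a \emph{rule} $\phi:\mathbb Z^k\to\mathbb R$. One step of \emph{voted SGD} is as follows.
\begin{enumerate}
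\item Split a batch of size $B=kb$ into $k$ micro-batches of size $b$, called \emph{voters}. Let $a_v$ be the average of $g(w_{t-1},z)/\rho$ over voter $v$.
\item Round each $a_{v,j}$ to one of the two neighboring integers, independently and without bias. The result is the \emph{vote} $x_{v,j}$.
\item Set $y_{t,j}=\phi(x_{1,j},\dots,x_{k,j})$ and $w_t=w_{t-1}-\eta\rho\,y_t$.
\end{enumerate}
Rounding of this kind is standard in distributed training \citep{QSGD,Tern}.

A rule has \emph{quorum at least $r$} if it vanishes whenever fewer than $r$ votes are nonzero. It is \emph{regular with quorum $r$} if it is also symmetric, odd, nondecreasing in each vote, and positive when $r$ votes are $1$ and the others are $0$. The winsorized mean that clips $c<k/2$ values at each end is regular with quorum $c+1$. This family contains the average, {\sf M3} and the median of any odd number of votes.

Our only assumption is that $\|g\|_2\le L$ and $\|g\|_\infty\le L_\infty$ at the points the algorithm can visit. One may always take $L_\infty=L$. Put
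\[
s=L/\rho,\qquad \lambda=\max(1,L_\infty/\rho),\qquad K=12k^2\lambda s^2,\qquad \xi=e^{K/b}-1 .
\]

\begin{theorem}[Quorum Theorem]\label{thm:quorum}
For every $S$ and every history, the expected cost of the next step of voted SGD is at most $B^2\xi/m$ if the quorum is at least $3$, and at most $B^2\sqrt{\xi/m}$ if the quorum is at least $2$. Hence, after $N$ epochs,
\[
|\gap|\le
\begin{cases}
7\,\big(B\sqrt\xi\cdot N/\sqrt m\,\big)^{1/2} & \text{if the quorum is at least } 2,\\[2pt]
7\,\big(B\xi\cdot N/m\big)^{1/2} & \text{if the quorum is at least } 3.
\end{cases}
\]
If the quorum is at least $3$ and $b\ge K$, then $|\gap|\le 10\sqrt{kKN/m}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quorum}.
\end{proof}

The dimension, the step size and the smoothness do not appear. The proof does not even use that $g$ is a gradient, and $w_t$ may be any function of the updates so far.

The theorem has two further consequences. Let $\bar c$ be its bound on the expected cost. First, since $0\le c_t\le B$, the process $\exp((C_T-2T\bar c)/B)$ is a supermartingale. So $C_T\le 2T\bar c+B\log(1/\delta)$ for all $T$ with probability $1-\delta$, and Theorem~\ref{thm:gen}(b) gives a high-probability bound. Second, by Theorem~\ref{thm:stab}, on \emph{every} training set the advantage of any membership test, averaged over the examples, is at most $3.5\sqrt{T\bar c/m}$.

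For quorum $1$ we only have $c_t\le B$, which gives $|\gap|\le7\sqrt N$. Put $\theta(1)=0$, $\theta(2)=1/2$ and $\theta(r)=1$ for $r\ge3$. For fixed $k$, $b$ and $s$, the gap therefore tends to zero whenever $N=o(m^{\theta(r)})$, uniformly over all problems. None of the three rates can be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k\ge3$ and $b\ge1$, and let $\phi$ be regular with quorum $r$. There is a constant $C=C(\phi,b)$ with the following property. For all large $m$ there are a distribution and a $C$-Lipschitz, $C$-smooth loss $\ell:\mathbb R^d\times Z\to[0,1]$, with $d$ polynomial in $m$, such that voted SGD on $\ell$ with $\eta=\rho=1$ and $w_0=0$ reaches $\gap\ge1/2$ within $Cm^{\theta(r)}$ epochs.
\end{theorem}

Nor can the rounding be dropped.

\begin{theorem}[Exact arithmetic]\label{thm:exact}
Fix $k$, $b$ and any winsorized mean, and skip the rounding step. For all large $m$ there are a linear classification problem with unit-norm inputs and a step size for which $\gap\ge1/6$ after $O(\log m)$ epochs. The loss is a fixed smooth, Lipschitz function of the margin.
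\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app:lower}.
\end{proof}

\point{In the worst case, neither rounding nor robust averaging buys more than logarithmically many epochs. Together they buy $\sqrt m$ epochs with the median of three, and $m$ epochs with the median of five. A larger quorum does not improve this rate.}

\section{Does the Algorithm Still Learn?}

An algorithm that never moves also has no gap, so we should check that voting makes progress. The exact median may fail to. If a scalar gradient is $1$ with probability $0.8$ and $-5$ otherwise, its mean is negative, while the median of three copies has positive expectation. Rounding to three levels removes this defect.

\begin{theorem}[Descent on the test loss]\label{thm:descent}
Let $\phi$ be the median of $k=2r-1\ge3$ votes. Let $g=\nabla_w\ell$ with $\ell\in[0,1]$, and suppose that $L_\infty\le\rho$, that $R$ is $\beta$-smooth, and that $4B^2\le m$. Then
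\[
\frac1T\sum_{t=0}^{T-1}\E\,\Big\|\frac{\nabla R(w_t)}{\rho}\Big\|_{r+1}^{r+1}
\le\frac1{\eta\rho^2T}+\frac{\eta\beta k^2s^2}{4}+13s^2\sqrt{\frac{2B\,\E\,C_T}{m}+\frac{B^4N}{m^2}} .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

The first two terms are the bound one gets with unlimited fresh data, and they do not involve $m$ or $d$. For the median of five with $b$ and $s$ fixed, the last term is $O(\sqrt T/m)$. So at any fixed accuracy, $T$ steps need only $O(\sqrt T)$ examples.

\section{Comparison with Other Approaches}

\head{Stability of the parameters.}
\citet{HRS16} and \citet{CZ22} bound the distance between coupled runs. \citet{BLGB26} study the expansivity of non-affine aggregation rules, including the trimmed mean. Without convexity, arguments of this type multiply an expansion factor at every step. \emph{Our costs add, and they are unaffected by smoothness.}

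\head{Noisy gradient methods.}
Additive bounds are known when noise is injected into every coordinate \citep{Mou18,Negrea19,Ban22}. \citet{Negrea19} compare a run with one on a subsample, and obtain a bound in terms of gradient ``incoherence.'' The squared norm of the injected noise grows with $d$. \emph{Voted SGD leaves a coordinate alone unless the data ask for a move, and in Theorem~\ref{thm:descent} we have $\E\|y_t\|^2\le k^2s^2/2$ in every dimension.}

\head{Adaptive data analysis.}
The closest earlier work is that of \citet{Blanc23}, which builds on the leave-one-out stability of \citet{FS18}. Blanc shows that the noise of subsampling is enough for generalization: if each update takes $Y$ values, the run reveals $O(TBY/m)$ nats about $S$. Theorem~\ref{thm:gen}(a) is a data-dependent form of their method. Part (b) is a bound for each individual run, which interpolates between that setting and sample compression \citep{LW86}. \citet{FS17} use a private median of subsample estimates for scalar queries. The quadratic limit on the number of queries is also familiar from this field \citep{DFHPRR15,SU15}, and our lower bound for $r\ge3$ is the standard correlation attack. \emph{For voted SGD, $Y$ can be exponential in $d$ for every quorum, so a count of outputs does not separate the three regimes.}

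\head{Thresholds and precision.}
Sampling and then deleting rare items gives private histograms \citep{LQS12,BC22}. A quorum is the same idea applied to coordinates. The difficulty here is that one example votes on unboundedly many coordinates, which share a batch, and Example~\ref{ex:leak} shows that their joint pattern can leak. \citet{Abbe21} showed that precision and batch size determine whether SGD can extract individual examples. Like them, we design losses that make the optimizer run a chosen procedure. \emph{We know of no earlier result that identifies the quorum as the deciding quantity, or that exhibits the $\sqrt m$ regime.}

\section{Discussion and Directions for Future Work}

Suppressing weak directions does prevent overfitting in arbitrary models, provided that the votes are discrete, and we have found how long the protection lasts. Several questions remain.
\begin{enumerate}
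\item {\bf Precision.} Our bounds are free of the dimension at a fixed ratio $s=L/\rho$. A grid fine enough to resolve a dense gradient has $s^2$ of order $d$ or more. The bounds are also exponential in $K/b$. What is the sharp dependence on $s$, $k$ and $b$?
\item {\bf Computing the cost.} For $B=1$, computing $c_t$ takes one likelihood evaluation per example. For larger batches, \eqref{eq:alpha} involves a sum over batches. When can it be estimated cheaply?
\item {\bf Privacy.} Our membership guarantee is an average over examples, and is weaker than differential privacy. Which rules protect every example?
\item {\bf Real networks.} The losses in Theorem~\ref{thm:sharp} are artificial, and we have run no experiments. Does the median of five outlast {\sf M3} in practice, for example on large embedding tables?
\end{enumerate}

\appendix

\section{Mathematical Properties of the Cost}\label{app:cost}

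Fix $S$. Let $H\subset[m]$ have size $n$, and put $\varepsilon=n/m$. Throughout, assume $\varepsilon B\le1/4$. Define
\[
x_t(H)=\frac{\PP(I_t\cap H=\emptyset\mid y_1,\dots,y_t)}{\PP(I_t\cap H=\emptyset)}-1,\qquad Q(H)=\sum_{t\le T}x_t(H)^2 .
\]
The denominator is at least $1-\varepsilon B\ge3/4$. So $-1\le x_t\le1/3$, and the $x_t$ are martingale differences under $P_S$. Therefore
\[
A(H)=\prod_{t\le T}(1+x_t),\qquad A'(H)=\prod_{t\le T}(1-x_t),\qquad\text{and}\qquad\prod_{t\le T}(1+x_t/2)
\]
are nonnegative and have mean $1$. Drawing a batch from $[m]\setminus H$ is the same as conditioning it to avoid $H$. By Bayes' rule, $A(H)$ is thus the density of $P_{S\setminus H}$ with respect to $P_S$. We also have
\begin{equation}\label{eq:AA}
1-\min(1,Q)\ \le\ AA'=\prod_{t\le T}(1-x_t^2)\ \le\ 1 .
\end{equation}

The first lemma is an elementary version of the classical bounds on variation distance by the Hellinger process \citep{KLS86}.

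\begin{lemma}[Removing a fixed set]\label{lem:tv}
Let $\bar Q=\min(1,Q(H))$ and $\TV=\TV(P_S,P_{S\setminus H})$. Then
\[
\tfrac1{38}\E\bar Q\le\TV\le(1+\sqrt2)\sqrt{\E\bar Q}.
\]
\end{lemma}

\begin{proof}
We have $\TV=\E(1-A)_+$. By \eqref{eq:AA}, $\sqrt{AA'}\ge1-\bar Q$, and so $\E(\sqrt{A'}-\sqrt A)^2\le2\E\bar Q$. Write
\[
1-A=\big(1-\sqrt{AA'}\big)+\sqrt A\,\big(\sqrt{A'}-\sqrt A\big).
\]
Cauchy--Schwarz gives $\TV\le\E\bar Q+\sqrt{2\E\bar Q}$, which implies the upper bound.

For $|x|\le1$,
\[
1+x=(1+x/2)^2\Big(1-\frac{x^2}{(2+x)^2}\Big)\le(1+x/2)^2e^{-x^2/9}.
\]
Hence $\E[\sqrt A\,e^{Q/18}]\le1$. Since $\sqrt A\ge\min(1,A)$, it follows that $\E[\sqrt A\,Q]\le18(1-\E\sqrt A)\le18\TV$. Finally,
\[
\E\bar Q\le2\E[\sqrt A\,Q]+\PP(A<1/4)\le36\TV+\tfrac43\TV .\qedhere
\]
\end{proof}

\begin{lemma}[Removing a random set]\label{lem:var}
Fix the run, and let $H$ be uniform among sets of size $n$. Then
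\[
\E_H\,Q(H)\le2\varepsilon C_T+\varepsilon^2B^2N .
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $\pi(j)$ be the probability that $H$ avoids a given set of size $j$, and put $f(o)=\pi(2B-o)$ for $0\le o\le B$. Draw two batches independently from the law of $I_t$ given $y_1,\dots,y_t$, and let $O$ be the size of their intersection. Let $O_0$ be the same quantity for two independent uniform batches. Then
\[
\E_H(1+x_t)=1,\qquad \pi(B)^2\,\E_H(1+x_t)^2=\E f(O),\qquad \pi(B)^2=\E f(O_0).
\]
So $\pi(B)^2\,\E_Hx_t^2=\E f(O)-\E f(O_0)$. By \eqref{eq:u}, $\E O=c_t+B^2/m$, while $\E O_0=B^2/m$.

A first difference of $f$ is the probability that $H$ contains one given index and avoids certain others. It lies in $[0,\varepsilon]$. A second difference is the probability that $H$ contains two given indices and avoids certain others. It lies in $[0,\varepsilon^2]$. With $\Delta=f(1)-f(0)$, we get
\[
f(0)+\Delta o\le f(o)\le f(0)+\Delta o+\varepsilon^2Bo/2 .
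\]
Therefore
\[
\pi(B)^2\,\E_Hx_t^2\le\varepsilon c_t+\frac{\varepsilon^2B}{2}\Big(c_t+\frac{B^2}{m}\Big)\le\frac98\varepsilon c_t+\frac{\varepsilon^2B^3}{2m}.
\]
Now use $\pi(B)\ge3/4$ and sum over $t$.
\end{proof}

\section{Proof of the Stability and Generalization Theorems}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We have $x_t(\{i\})=-u_{t,i}/(1-B/m)$. So $Q_i\le Q(\{i\})\le\frac{16}9Q_i$, and Lemma~\ref{lem:tv} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(a)]
A run on $S\setminus\{i\}$ is independent of $z_i$. For such a run, $R(w_T)-\ell(w_T,z_i)$ has mean zero. This quantity lies in $[-1,1]$, so its mean for the true run is at most $2\,\E\TV(P_S,P_{S\setminus\{i\}})\le7\sqrt{\E Q_i}$ in absolute value. Average over $i$, using Jensen's inequality and $\sum_iQ_i=C_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
Fix $T$, and fix $n\ge1$ with $nB\le m/4$. Put $\delta'=\delta/(4mT^2)$ and $\tau=\log(51/\delta'^2)$, so that $5\le\tau\le4\log(6mT/\delta)$. Write $R$ and $\hat R$ for the losses of $w_T$, and $\hat R_H$ for its average loss on $H$. Call $H$ \emph{misleading} if $n\big(\sqrt{\hat R_H}-\sqrt R\big)^2>\tau$.

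\emph{Two events.} The mean $\hat p$ of $n$ i.i.d.\ variables in $[0,1]$ with expectation $p$ satisfies $\PP(n\,\mathrm{kl}(\hat p\,\|\,p)>\tau)\le2e^{-\tau}$, where $\mathrm{kl}$ is the binary relative entropy \citep{Hoef63}. Also $\mathrm{kl}(\hat p\,\|\,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. So for a run on $S\setminus H$, the set $H$ is misleading with probability at most $2e^{-\tau}$. That run has density $A(H)$. By Markov's inequality, with probability at least $1-2\delta'$ over $S$ and the true run,
\begin{equation}\label{eq:events}
\E_H\big[A(H)\,\mathbf 1\{H\text{ misleading}\}\big]\le\frac{2e^{-\tau}}{\delta'}=\frac{2\delta'}{51}
\qquad\text{and}\qquad \E_HA'(H)\le\frac1{\delta'} .
\end{equation}
By a union bound, \eqref{eq:events} holds for all $T$ and $n$ with probability at least $1-\delta$. Assume that it does.

\emph{Choosing $n$.} Let $W=C_T+B+B\sqrt N$ and $n=\lfloor m/(20W)\rfloor$. If $n=0$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise $n\ge m/(40W)$ and $nB\le m/4$. Lemma~\ref{lem:var} gives
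\[
\E_HQ(H)\le\frac{C_T}{10W}+\frac{B^2N}{400W^2}\le\frac1{10}.
\]

\emph{Finding a test set.} We have $\E_H(\hat R_H-\hat R)^2\le\hat R/n$, and hence $\E_H\big(\sqrt{\hat R_H}-\sqrt{\hat R}\big)^2\le1/n$. By Markov's inequality, each of the conditions
\[
Q(H)\le\tfrac12,\qquad A'(H)\le5/\delta',\qquad n\Big(\sqrt{\hat R_H}-\sqrt{\hat R}\Big)^2\le5
\]
fails for at most a fifth of the sets $H$. So at least two fifths of the sets satisfy all three, and by \eqref{eq:AA} these sets have $A(H)\ge\delta'/10$. If they were all misleading, the first expectation in \eqref{eq:events} would be at least $\delta'/25>2\delta'/51$. So one of them is not misleading. Using that set,
\[
\Big(\sqrt R-\sqrt{\hat R}\Big)^2\le\frac{(\sqrt\tau+\sqrt5)^2}{n}\le\frac{160\,\tau W}{m}.\qedhere
\]
\end{proof}

\section{Proof of the Quorum Theorem}\label{app:quorum}

Fix $S$ and the history, and drop the index $t$. Let the batch be $I=(i_1,\dots,i_B)$, and let $I_{-h}$ list all its entries except $i_h$. We first reduce the cost to the problem of guessing one member of the batch when the others are known. The logarithm of the sum below is the maximal leakage of \citet{IWK20}.

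\begin{lemma}[Guessing one example]\label{lem:guess}
For each position $h$, let $X_h$ be a discrete random variable that determines $y$. Suppose that for every $h$ and every value of $I_{-h}$,
\[
\sum_x\ \max_{i\notin I_{-h}}\PP(X_h=x\mid I_{-h},\,i_h=i)\le G .
\]
Then $\E\,c\le B^2(G-1)/m$.
\end{lemma}

\begin{proof}
Let $m'=m-B+1$. Given $I_{-h}$, the index $i_h$ is uniform on $m'$ values. In $\mathbb R^m$, put
\[
\zeta_h=e_{i_h}-\E[e_{i_h}\mid I_{-h}]=e_{i_h}-\frac{\mathbf 1-\mathbf 1_I+e_{i_h}}{m'} .
\]
Summing gives $\sum_h\zeta_h=\frac m{m'}\big(\mathbf 1_I-\frac Bm\mathbf 1\big)$. By \eqref{eq:u},
\[
c=\Big(\frac{m'}m\Big)^2\Big\|\sum_h\E[\zeta_h\mid y]\Big\|^2\le\Big(\frac{m'}m\Big)^2B\sum_h\big\|\E[\zeta_h\mid y]\big\|^2 .
\]
Let $\sigma$ be the law of $i_h$ given $(I_{-h},X_h)$. By Jensen's inequality and then Bayes' rule,
\[
\E\big\|\E[\zeta_h\mid y]\big\|^2\le\E\big\|\E[\zeta_h\mid I_{-h},X_h]\big\|^2=\E\sum_i\sigma_i^2-\frac1{m'}\le\E\max_i\sigma_i-\frac1{m'}\le\frac{G-1}{m'} .
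\]
Combine the last two displays and use $m'\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quorum}]
Let the quorum be at least $r$, where $r\in\{2,3\}$. Fix $h$ and $I_{-h}$, and let $v$ be the voter that contains position $h$. The vectors $a_{v'}$ of the other voters are then fixed, and have norm at most $s$. If $i_h=i$, then $a_v=a^0+\delta_i$, where $a^0$ is fixed and
\[
\delta_i=\frac{g(w,z_i)}{b\rho},\qquad\|\delta_i\|_2\le\frac sb,\qquad\|\delta_i\|_\infty\le\frac\lambda b .
\]
Let $\Gamma$ be the set of contested coordinates, those on which at least $r-1$ other voters cast a nonzero vote. It contains each $j$ independently, with some probability $\gamma_j$. Let $X_h$ consist of all the votes of the other voters, together with the votes of $v$ on $\Gamma$. Since $y$ vanishes outside $\Gamma$, the variable $X_h$ determines $y$.

Rounding sends a real $a$ to the integer $x$ with probability $\omega_a(x)=(1-|a-x|)_+$. Define a probability law on $\{*\}\cup\mathbb Z$, where $*$ stands for ``not contested,'' by
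\[
\mu_{ij}(*)=1-\gamma_j,\qquad \mu_{ij}(x)=\gamma_j\,\omega_{a^0_j+\delta_{ij}}(x),
\]
and let $\mu_i=\bigotimes_j\mu_{ij}$. The law of the other votes does not depend on $i$. After summing them out, the sum in Lemma~\ref{lem:guess} equals $G_0\equiv\sum_x\max_i\mu_i(x)$.

\emph{Quorum at least three.} As $a$ increases between two integers, one entry of $\omega_a$ increases at unit speed and one decreases at unit speed. So $\sum_x\max_{a\in J}\omega_a(x)\le1+|J|$ for every closed interval $J$ of length $|J|$. It follows that
\[
G_0\le\prod_j\Big(1+\frac{2\lambda\gamma_j}{b}\Big).
\]
A contested coordinate needs two nonzero votes. Summing over pairs of other voters,
\[
\sum_j\gamma_j\le\sum_{v'<v''}\sum_j|a_{v',j}|\,|a_{v'',j}|\le\frac{k^2s^2}2 .
\]
Hence $G_0\le\exp(k^2\lambda s^2/b)\le1+\xi$.

\emph{Quorum at least two.} Now $\gamma_j\le\sum_{v'\ne v}|a_{v',j}|$, which gives only $\|\gamma\|_2\le ks$. Let $\nu$ be any law whose support contains those of all the $\mu_i$, and write $\chi^2(\mu\,\|\,\nu)=\sum_x(\mu(x)-\nu(x))^2/\nu(x)$. By Cauchy--Schwarz,
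\begin{equation}\label{eq:chi}
G_0-1\le\sum_x\Big(\sum_i\big(\mu_i(x)-\nu(x)\big)^2\Big)^{1/2}\le\Big(\sum_i\chi^2(\mu_i\,\|\,\nu)\Big)^{1/2}.
\end{equation}
We take $\nu=\bigotimes_j\nu_j$, ignoring the coordinates with $\gamma_j=0$. Let $U_j$ be uniform on the integers within distance $1+\lambda$ of $a_j^0$. There are at most $5\lambda$ of these. Put $\epsilon_j=\gamma_j/B\le1/2$, and
\[
\nu_j(*)=1-\gamma_j,\qquad\nu_j(x)=\gamma_j\bar\omega_j(x),\qquad\text{where}\quad\bar\omega_j=(1-\epsilon_j)\,\omega_{a_j^0}+\epsilon_jU_j .
\]
The map $a\mapsto\omega_a$ is $\sqrt2$-Lipschitz into $\ell^2(\mathbb Z)$. Therefore
\[
\sum_x\frac{(\omega_{a_j^0+\delta_{ij}}-\omega_{a^0_j})^2}{\bar\omega_j}\le\frac{10\lambda\delta_{ij}^2}{\epsilon_j},
\qquad
\sum_x\frac{(\omega_{a^0_j}-\bar\omega_j)^2}{\bar\omega_j}\le\epsilon_j^2\Big(\frac1{1-\epsilon_j}+\frac1{\epsilon_j}\Big)\le2\epsilon_j .
\]
The second bound uses $(\omega-U)^2\le\omega^2+U^2$. Together they give $\chi^2(\mu_{ij}\,\|\,\nu_j)\le20\lambda B\delta_{ij}^2+4\gamma_j^2/B$. Since $k\ge2$,
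\[
\sum_j\chi^2(\mu_{ij}\,\|\,\nu_j)\le\frac{(20\lambda+4)ks^2}{b}\le\frac Kb .
\]
The quantity $1+\chi^2$ is multiplicative over products, so $\chi^2(\mu_i\,\|\,\nu)\le\xi$ for every $i$. By \eqref{eq:chi}, $G_0\le1+\sqrt{m\xi}$.

Lemma~\ref{lem:guess} now gives both bounds on the cost, and Theorem~\ref{thm:gen}(a) gives the bounds on the gap. If $b\ge K$, then $\xi\le2K/b$, which gives the last claim.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

In this appendix, constants depend only on $\phi$ and $b$. A \emph{script} is a list of maps $g_t:Z\to\mathbb R^{d_t}$, for $t\le T$, with $\|g_t(z)\|\le1$. Running the script means that $y_t$ is computed as in Section~\ref{sec:quorum}, with $\rho=1$ and with $g_t$ in place of the gradient. All votes then lie in $\{-1,0,1\}$. Put $\phi_1=\phi(1,\dots,1)>0$.

\begin{lemma}[Scripts are smooth losses]\label{lem:script}
Take any script and any function $f(y_1,\dots,y_T;z)\in[0,1]$. There is an $O(1)$-Lipschitz, $O(1)$-smooth loss $\ell$ on $\mathbb R^{1+d_1+\dots+d_T}$, with values in $[0,1]$, on which voted SGD with $\eta=\rho=1$ and $w_0=0$ runs the script and ends with $\ell(w_T,z)=f(y_1,\dots,y_T;z)$.
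\end{lemma}

\begin{proof}
The first coordinate is a clock, and block $t$ records $y_t$. Consider the points
\[
p=-(t\phi_1,\,y_1,\dots,y_t,\,0,\dots,0),\qquad0\le t\le T,
\]
where the entries of the $y$'s range over the finite set $\phi(\{-1,0,1\}^k)$. Distinct points are at least $3\varrho$ apart, for some constant $\varrho\in(0,1/3]$. For $t<T$, let $\psi_p(w,z)$ be the inner product of $w-p$ with the vector that is $1$ on the clock, $g_{t+1}(z)$ on block $t+1$, and $0$ elsewhere. For $t=T$, let $\psi_p=f(y_1,\dots,y_T;z)-1/2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Set
\[
\ell(w,z)=\frac12+\sum_p\chi\big(\|w-p\|^2/\varrho^2\big)\,\psi_p(w,z).
\]
The summands have disjoint supports and are bounded by $1/2$. Their gradients and Hessians have norm $O(1)$. At each $p$, the loss has the prescribed gradient or value. Every vote on the clock is $1$, so the clock moves by $\phi_1$ at each step.
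\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:script}, it is enough to give a script and a final loss $f$.

\head{Quorum one.}
Let $\D$ be uniform on $[10m]$, and take $g_t(z)=e_z$ and $T=m$. Let $f=0$ if some update is positive on coordinate $z$, and $f=1$ otherwise. Only training examples can have $f=0$, so $R\ge0.9$. At each step, a given training example is drawn with probability $B/m$. Its voter then votes $1$ on its coordinate with probability at least $1/b$, and this makes the update positive. So $\E\hat R\le(1-k/m)^m\le e^{-3}$.

\head{Quorum three or more.}
Let $\D$ be uniform on $\{\pm1\}^T$, and let $g_t(z)=z^{(t)}\in\mathbb R$. Let $F(\sigma_1,\dots,\sigma_B)$ be the expected update given the $B$ signs in the batch. This function is nondecreasing in each sign, and it is not constant. So $\kappa\equiv\sum_h\E[F(\sigma)\sigma_h]$ is a positive constant.

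For a training example $z_i$, the variables $y_tz_i^{(t)}$ are independent over $t$. They are bounded by $\phi_1$ and have mean $\kappa/m$. For a fresh example the same holds with mean $0$. Let $f$ be the indicator of $\sum_ty_tz^{(t)}\le\kappa T/(2m)$. By Hoeffding's inequality, both $\E\hat R$ and $1-\E R$ are at most $\exp(-\kappa^2T/(8\phi_1^2m^2))$. This is at most $e^{-3}$ for some $T=O(m^2)$.

\head{Quorum two.}
We generalize Example~\ref{ex:leak}. Put
\[
P=(k-1)b,\qquad q=P-b+1=2P-B+1 .
\]
There are $P$ \emph{parts}, each with $M$ coordinates, and all steps use the same map $g$. With probability $3/4$, an example is \emph{sparse}. It is then a uniform $z\in[M]^P$, and $g$ equals $P^{-1/2}$ on coordinate $z^{(p)}$ of each part $p$. Otherwise it is \emph{dense of type $p$}, for a uniform $p\in[P]$, and $g$ equals $M^{-1/2}$ throughout part $p$. All other entries are zero.

The votes are $0$ or $1$, so the update is positive exactly where at least two voters vote $1$. Say that a pattern $j\in[M]^P$ \emph{appears} at a step if that step's update is positive on coordinate $j^{(p)}$ of every part $p$. Let $f=0$ if $z$ is sparse and agrees in at least $q$ places with a pattern that has appeared. Let $f=1$ otherwise.

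\emph{The test loss.} Averaged over $S$, each batch is i.i.d.\ from $\D$. Condition on which of its positions are sparse and on the types of the others. Let $n_p$ count the dense examples of type $p$. If no example is sparse, then some $n_p\le1$, because $B<2P$ for $k\ge3$. In that case no pattern appears.

Otherwise $\sum_pn_p\le B-1$. Under the conditioning, different parts are independent, and so are different voters. On a fixed coordinate of part $p$, a voter votes $1$ with probability at most $M^{-1/2}$ if it holds a dense example of type $p$, and at most $1/M$ if it does not. So the expected number of positive coordinates in part $p$ is at most $k^2M^{-1+n_p/2}$. The expected number of patterns that appear at the step is then at most
\[
k^{2P}M^{-P+(B-1)/2}=k^{2P}M^{-q/2}.
\]
A fresh example agrees with a given pattern in at least $q$ places with probability at most $2^PM^{-q}$. Hence
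\begin{equation}\label{eq:test}
\E R\ge1-(2k^2)^P\,T\,M^{-3q/2}.
\end{equation}

\emph{The training loss.} With probability $1-o(1)$, the set $S$ has at least $m/(8P)$ dense examples of each type. Fix such an $S$ and a sparse $z_i$. With probability $\Omega(1/m)$, the batch has the following form. The first voter holds $z_i$ and dense examples of types $1,\dots,b-1$. The other $P$ positions hold one dense example of each type.

Consider such a batch. In each part $p\le b-1$, two voters have all entries at least $1/(b\sqrt M)$. So some coordinate of that part is positive with probability at least $1-e^{-1/b^2}$. In each of the other $q$ parts, coordinate $z_i^{(p)}$ is positive with probability at least $1/(b^2\sqrt{PM})$. These events are independent across parts. If they all occur, then $f=0$ at $z_i$.

Thus each step makes $f=0$ at $z_i$ with probability at least $c_0M^{-q/2}/m$, for a constant $c_0>0$. The steps are independent given $S$. Taking $T=\lceil3mM^{q/2}/c_0\rceil$ gives $\E\hat R\le1/4+e^{-3}+o(1)$.

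With this $T$, \eqref{eq:test} reads $\E R\ge1-O(m/M^q)$. Choose $M=\lceil(C_0m)^{1/q}\rceil$ with $C_0$ a large constant. Then $\E R\ge0.9$ and $T=O(m^{3/2})$, and the gap exceeds $1/2$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $z$ be uniform on $\{\pm d^{-1/2}\}^d$ with $d=m^3$. It represents a random input multiplied by its label. Let $\ell(w,z)=\psi(w\cdot z)$, where $\psi:\mathbb R\to[0,1]$ is smooth and nonincreasing, is constant on each side of $[-3,3]$, satisfies $\psi(x)+\psi(-x)=1$, and equals $1/2-x/4$ on $[-1,1]$. By symmetry $R\equiv1/2$. Start at $w_0=0$.

Consider the run in which every gradient is replaced by $-z/4$. It coincides with the true run as long as all training margins stay in $[-1,1]$. Let $F(\sigma)\in[-1,1]$ be the winsorized mean of the micro-batch averages of $B$ signs. It is nondecreasing and nonconstant, and all positions play the same role. So $\kappa\equiv\E[F(\sigma)\sigma_h]$ is positive and does not depend on $h$.

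Condition on the batches, and let $n_i(t)$ count how often $i$ is drawn up to step $t$. The winsorized mean is odd and positively homogeneous. So the margin $w_t\cdot z_i$ is an average of $d$ i.i.d.\ terms, one for each coordinate. Each term is bounded by $\eta T/4$ and has mean $\eta\kappa\,n_i(t)/4$.

Take $N$ to be a large constant times $\log m$. By Chernoff's bound, with probability $1-o(1)$, every $n_i(T)$ lies in $[0.9N,1.1N]$. Take $\eta=3.2/(\kappa N)$. The means of the margins then lie in $[0,0.88]$ at all times, and are at least $0.72$ at time $T$. Since $\eta T=O(m)$ and $d=m^3$, Hoeffding's inequality shows that with probability $1-o(1)$ all margins stay within $0.02$ of their means. On these events the two runs coincide, and $\hat R(w_T)\le1/2-0.7/4$. So $\gap\ge0.175-o(1)$.
\end{proof}

\section{Proof of the Descent Theorem}\label{app:descent}

\emph{A fresh batch.} Suppose first that the batch is i.i.d.\ from $\D$ and independent of $w$. The votes on coordinate $j$ are then i.i.d.\ in $\{-1,0,1\}$. If they equal $\pm1$ with probabilities $p_\pm$, then $p_+-p_-=\partial_jR(w)/\rho$. The median is $1$ exactly when at least $r$ votes are $1$, and likewise for $-1$. So $\E\,y_j=F(p_+)-F(p_-)$, where $F$ is the distribution function of the median of $k$ uniform variables on $[0,1]$.

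The density of that median is symmetric and unimodal. So an interval of length $x$ in $[0,1]$ has mass at least $F(x)\ge x^r$. It follows that
\[
\Psi(w,\text{batch})\equiv\big\langle\nabla R(w)/\rho,\ \E[y\mid w,\text{batch}]\big\rangle-\|\nabla R(w)/\rho\|_{r+1}^{r+1}
\]
has nonnegative mean over a fresh batch.

For every batch, Markov's inequality gives $\PP(y_j\ne0)\le\frac1r\sum_v|a_{v,j}|$. So $\|\E[y\mid w,\text{batch}]\|\le ks/r\le2s$. The entries of $\nabla R/\rho$ lie in $[-1,1]$, so the subtracted term is at most $s^2$. Hence $\Psi\in[-3s^2,2s^2]$. Counting pairs of nonzero votes, as in Appendix~\ref{app:quorum}, gives $\E\|y\|^2\le k^2s^2/2$ for every batch.

\emph{A reused batch.} Let $H=I_{t+1}$. It is uniform, and independent of $S$ and of the first $t$ steps. If those steps had been run on $S\setminus H$, the batch would be fresh. By Lemmas~\ref{lem:tv} and~\ref{lem:var} with $n=B$, and Jensen's inequality, this change moves the joint law of $w_t$ and the batch by at most $(1+\sqrt2)\sqrt V$ in total variation, where
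\[
V=\frac{2B\,\E\,C_T}{m}+\frac{B^4N}{m^2}.
\]
So in the true run, $\E\,\Psi\ge-5s^2(1+\sqrt2)\sqrt V\ge-13s^2\sqrt V$. By smoothness,
\[
\E R(w_{t+1})\le\E R(w_t)-\eta\rho^2\Big(\E\|\nabla R(w_t)/\rho\|_{r+1}^{r+1}-13s^2\sqrt V\Big)+\frac{\beta\eta^2\rho^2k^2s^2}{4}.
\]
Sum over $t<T$, use $0\le R\le1$, and divide by $\eta\rho^2T$. \qed

\end{document}
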